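# A Dichotomy for the Double-Inertial Proximal Gradient Algorithm: Convergence at the Convex Rate or Arbitrary Cluster Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double-inertial proximal gradient algorithm (DiPGA) minimizes $g+\varphi-h\circ K$ through a primal-dual function $\Phi$. Its convergence theory assumes that $\Phi$ has the Kurdyka-Łojasiewicz (KL) property. We fix an arbitrary finite convex function $h$ on a Euclidean space and ask what the iterates can do when $g$ is merely closed and convex. Under an explicit step size condition there are exactly two possibilities. If $h$ is locally polyhedral, every bounded sequence converges to a critical point and the values of $\Phi$ converge at the rate $o(1/n)$. The sequence also has finite length if its limit is strictly complementary. If $h$ is not locally polyhedral, let $\varphi=0$ and let $K$ be a multiple of a coordinate projection. Then, for a suitable $g$ and an open set of starting points, the primal iterates have a translate of any prescribed continuum in $\ker K$ as their cluster set, and the values converge arbitrarily slowly.

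**Key words:** *difference-of-convex programming, inertial proximal algorithm, polyhedral function, cluster set, self-contracted sequence*

**Mathematics Subject Classification:** *90C26, 65K05, 52A41*

## 1 Introduction

This paper concerns the limiting behavior of proximal methods for difference-of-convex (DC) programming. The subtracted function $h$ is usually fixed by the choice of a penalty, while the convex part changes with the data and the constraints. It is therefore natural to ask what $h$ alone implies about an algorithm.

Banert and Boţ [3] introduced the double-proximal gradient algorithm (DPGA), which treats both components by proximal steps and is an instance of the alternating scheme in [8]. Wang, Cai, Song and Gao [17] added Gauss-Seidel type inertia [10] and obtained DiPGA. In [3, 17], convergence of the whole sequence rests on the KL property of a primal-dual function, and rates require a KL exponent. Related DC methods rely on similar hypotheses [12, 15]. Even convex functions can lack this property [6].

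Some special cases are known to need no such hypothesis. The classical DC algorithm terminates on polyhedral DC programs under a natural choice of subgradients [16]. Bian and Chen [4] proved convergence of a smoothing method for capped-$\ell_1$ problems with a small cap. In both cases the linearization of $h$ eventually stops changing. For DiPGA the dual variable may move forever, and the limit may be a saddle point.

On the negative side, smooth gradient curves can fail to converge [1]. So can exact block minimization of a smooth convex function [7], and the DC algorithm without strong convexity [14, Example 2]. Each of these examples is built on a specially designed objective. They do not say what happens for a given $h$.

We make the following contributions, for finite convex $h$ and under the step size condition (4.6), which contains those of [3, 17] for constant steps.

First, if $h$ is locally polyhedral, bounded sequences of DiPGA converge for every convex $g$ (Theorem 4.4). The values and the best residual are $o(1/n)$, whereas the descent inequality alone gives no rate for the values and $o(n^{-1/2})$ for the residual. At strictly complementary limits the length is finite (Theorem 4.5).

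Second, every other $h$ admits the worst possible behavior (Theorem 5.2). With $\varphi=0$ and $K$ a multiple of a projection, any continuum occurs as a cluster set, from an open set of starting points and with arbitrarily slow values. No smoothness or definability of $h$ is assumed. This is our main result.

Section 2 collects geometric facts and Section 3 states the problem. Sections 4 and 5 treat the two sides of the dichotomy. Section 6 discusses the penalties used in image processing.

## 2 Preliminaries

All spaces are Euclidean, and $h:\mathbb G\to\mathbb R$ is convex. The graph of $\partial h$ is closed, monotone, and bounded over bounded sets. For a line $L=\{c+t\omega\}$ with $\|\omega\|=1$, we write $h_L(t)=h(c+t\omega)$ and denote its right derivative by $h_L^+$.

**Definition 2.1.** The function $h$ is *locally polyhedral* if near each point it is a maximum of finitely many affine functions. A line $L$ is *plain* if $h_L$ is locally polyhedral. A *rectangle* is a closed product set contained in the graph of $\partial h$.

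If $(v,y)$ and $(v',y')$ lie in one rectangle, so do $(v,y')$ and $(v',y)$. Monotonicity for both pairs gives

$$\langle v-v',y-y'\rangle=0.\tag{2.1}$$

**Lemma 2.2.** *If $h$ is locally polyhedral, the graph of $\partial h$ over a compact ball $B$ is a finite union of rectangles.*

*Proof.* Near $B$, the function $h$ is a maximum of finitely many affine minorants $\ell_i$. For each nonempty index set $J$, take $\{v\in B:\ell_i(v)=h(v),\ i\in J\}\times\operatorname{conv}\{\nabla\ell_i:i\in J\}$. □

We use two published results. The first follows from the almost everywhere differentiability of monotone operators.

**Lemma 2.3** ([13])**.** *Almost every $x\in\mathbb G$ is* calm*: $h$ is differentiable at $x$, and for some $M$ we have $\|y-\nabla h(x)\|\le M\|v-x\|$ whenever $y\in\partial h(v)$ and $\|v-x\|\le1$.*

**Lemma 2.4** ([9])**.** *If $P_0,\dots,P_N\in\mathbb R^d$ satisfy $\|P_{i+1}-P_j\|\le\|P_i-P_j\|$ for all $i<j$, then $\sum_i\|P_{i+1}-P_i\|\le C_d\operatorname{diam}\{P_i\}$, where $C_d$ depends only on $d$.*

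The next lemma is a variant of Klee's theorem on sections of convex sets [11].

**Lemma 2.5.** *If every line is plain, then $h$ is locally polyhedral.*

*Proof.* We use induction on the dimension. Fix a point $p$ and a unit vector $u$. Choose $t>0$ such that $h$ is affine on $[p,p+2tu]$, with slope $b$, and put $q=p+tu$. By induction, $h(q+w)=h(q)+\max_i\langle a_i,w\rangle$ for small $w\perp u$, with finitely many $a_i\perp u$.

Each $a_i$ extends to a subgradient of $h$ at $q$, which must be $a_i+bu$. The corresponding affine minorants $\ell_i$ agree with $h$ at $p$. The inequality $h(q+w+\tau u)\le\frac12h(q+2w)+\frac12h(q+2\tau u)$ shows that $h=\max_i\ell_i$ near $q$. By convexity, the same holds on every segment from $p$ to a point near $q$. Since the unit sphere is compact, finitely many such cones cover a neighborhood of $p$. □

A nondegenerate interval $W=[\tau',\tau]$ is a *window* of $L$ if $h_L$ is differentiable at its endpoints and one of the following holds:

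(a) $h_L$ is affine on a neighborhood of $W$;

(b) $c+t\omega$ is calm for almost every $t\in W$.

**Lemma 2.6.** *If $h$ is not locally polyhedral, some line has windows $[\tau_j',\tau_j]$, $j\ge1$, with $\tau_j\downarrow\tau_\infty>-\infty$ and $h_L'(\tau_j')>h_L'(\tau_{j+1})$.*

*Proof.* Suppose that some $h_L$ has infinitely many maximal intervals of affineness in a bounded set. Choose a monotone sequence of them, reverse $\omega$ if necessary, and take a window of type (a) in each.

Otherwise, every non-plain line contains an interval on which $h$ is strictly convex. We claim that for each $i\le\dim\mathbb G$ there are an $i$-dimensional affine subspace $A$ and a direction $\omega$ parallel to it such that $x+\mathbb R\omega$ is non-plain for a set of $x\in A$ of positive measure. These sets are Borel, because having at most $M$ pieces on $[-R,R]$ is a closed condition. For $i=1$ the claim is Lemma 2.5.

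Given $(A,\omega)$, choose $w$ not parallel to $A$. If $x+\mathbb Rw$ is non-plain for a set of $x\in A$ of positive measure, take $(A+\mathbb Rw,w)$.

If not, Fubini's theorem gives the following for almost every non-plain line $L\subset A$ parallel to $\omega$. There are $\ell>0$ and an infinite subset $X$ of a bounded interval of strict convexity in $L$ such that $h$ is affine on $[x,x+\ell w]$ for all $x\in X$.

Let $0<r<\ell$. If $L+rw$ were plain, $h$ would be affine on $[x+rw,x'+rw]$ for two distinct $x,x'\in X$. An affine minorant touching $h$ at the midpoint would touch it at both endpoints, hence at $x$ and $x'$. This contradicts strict convexity. So all these lines $L+rw$ are non-plain, and $(A+\mathbb Rw,\omega)$ proves the claim.

Take $A=\mathbb G$. By Lemma 2.3 and Fubini's theorem, some non-plain line consists of calm points up to a null set. Its derivative $h_L'$ takes infinitely many values on a bounded interval. A strictly monotone sequence of these values provides the endpoints of the windows, after reversing $\omega$ if necessary. □

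## 3 Problem Statement

Let $g:\mathbb H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $\varphi:\mathbb H\to\mathbb R$ be convex with $L_1$-Lipschitz gradient, where $L_1\ge0$, and let $K:\mathbb H\to\mathbb G$ be linear. Put $f=g+\varphi$. As in [3, 17], the minimization of $f-h\circ K$ is replaced by that of

$$\Phi(x,y)=f(x)+h^*(y)-\langle y,Kx\rangle\ \ge\ f(x)-h(Kx).$$

A pair $(x,y)$ is *critical* if $K^*y\in\partial f(x)$ and $y\in\partial h(Kx)$. We call it *strictly complementary* if, in addition, $y\in\operatorname{ri}\partial h(Kx)$.

Our question is: **for a given $h$, which cluster sets and which rates can DiPGA produce as the other data vary?**

## 4 DiPGA and its Convergence Analysis

**Algorithm 1** (DiPGA [17])**.** Take $\alpha_i,\beta_i\in[0,1)$, $\gamma,\mu>0$, $\bar x_{-1}=\bar x_0=x_0$ and $\bar y_{-1}=\bar y_0=y_0$. For $n\ge0$ compute

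$$\begin{aligned}
x_{n+1}&=\operatorname{prox}_{\gamma g}\big(x_n+\gamma K^*\bar y_n-\gamma\nabla\varphi(\bar x_n)+\beta_1(x_n-\bar x_{n-1})\big),&\bar x_{n+1}&=x_{n+1}+\alpha_1(x_{n+1}-\bar x_n),\\
y_{n+1}&=\operatorname{prox}_{\mu h^*}\big(y_n+\mu K\bar x_{n+1}+\beta_2(y_n-\bar y_{n-1})\big),&\bar y_{n+1}&=y_{n+1}+\alpha_2(y_{n+1}-\bar y_n).
\end{aligned}$$

DPGA is the case $\alpha_i=\beta_i=0$.

### 4.1 Some preparations

Put $z_n=(x_n,y_n)$, $d_n=x_n-\bar x_{n-1}$, $e_n=y_n-\bar y_{n-1}$ and $\theta_i=\beta_i-\alpha_i$. The iteration is equivalent to

$$x_n-x_{n-1}=d_n+\alpha_1d_{n-1},\qquad y_n-y_{n-1}=e_n+\alpha_2e_{n-1},\tag{4.1}$$

$$u_n:=K^*(y_n-e_n)-\tfrac1\gamma(d_n-\theta_1d_{n-1})\in\partial g(x_n)+\nabla\varphi(x_n-d_n),\tag{4.2}$$

$$v_n:=K(x_n+\alpha_1d_n)-\tfrac1\mu(e_n-\theta_2e_{n-1})\in\partial h^*(y_n).\tag{4.3}$$

A *run on $[p,q]$* is a finite sequence satisfying (4.1)–(4.3) for $p\le n\le q$, from an arbitrary state at index $p-1$. Convexity and the descent lemma for $\varphi$ give

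$$f(x_n)-f(x)\le\langle u_n,x_n-x\rangle+\tfrac{L_1}2\|d_n\|^2\qquad\text{for all }x.\tag{4.4}$$

Let $\sigma_n^2=\|d_n\|^2+\|d_{n-1}\|^2+\|e_n\|^2+\|e_{n-1}\|^2$. With $C$ denoting constants independent of the indices,

$$\|z_n-z_{n-1}\|+\|u_n-K^*y_n\|+\|v_n-Kx_n\|+\operatorname{dist}(0,\partial\Phi(z_n))\le C\sigma_n.\tag{4.5}$$

Define $m_i=1-\alpha_i\theta_i-|\alpha_i-\theta_i|=\min\{(1-\alpha_i)(1+\theta_i),(1+\alpha_i)(1-\theta_i)\}>0$ and $\Lambda=\alpha_1+\alpha_2+2\alpha_1\alpha_2$. Our step size condition is

$$4\Big(\frac{m_1}\gamma-\frac{L_1}2\Big)\frac{m_2}\mu>\Lambda^2\|K\|^2.\tag{4.6}$$

**Remark 4.1.** For DPGA, (4.6) reads $\gamma L_1<2$. The parameters in [17, Remark 4.3] satisfy

$$\frac{1-\alpha_1^2-\theta_1^2}{2\gamma}-\frac{L_1}2>\frac{2+\alpha_1+\alpha_2}2,\qquad\frac{1-\alpha_2^2-\theta_2^2}{2\mu}>\frac{\|K\|^2}2\big(\alpha_1^2(1+\alpha_2)+\alpha_2^2(1+\alpha_1)\big).$$

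Since $2m_i\ge1-\alpha_i^2-\theta_i^2$, the Cauchy-Schwarz inequality shows that they satisfy (4.6).

The following lemma is a form of [17, Lemma 4.4].

**Lemma 4.2.** *Under (4.6) there are $\delta_1,\delta_2,\rho>0$, depending only on the parameters, $L_1$ and $\|K\|$, such that $E_n=\Phi(z_n)+\delta_1\|d_n\|^2+\delta_2\|e_n\|^2$ satisfies $E_n+\rho\sigma_n^2\le E_{n-1}$.*

*Proof.* Use (4.4) with $x=x_{n-1}$, and $h^*(y_n)-h^*(y_{n-1})\le\langle v_n,y_n-y_{n-1}\rangle$. This gives

$$\begin{aligned}\Phi(z_n)-\Phi(z_{n-1})\le{}&-\tfrac1\gamma\langle d_n-\theta_1d_{n-1},d_n+\alpha_1d_{n-1}\rangle+\tfrac{L_1}2\|d_n\|^2-\tfrac1\mu\langle e_n-\theta_2e_{n-1},e_n+\alpha_2e_{n-1}\rangle\\&+\alpha_1\langle Kd_n,e_n+\alpha_2e_{n-1}\rangle+\alpha_2\langle K(d_n+\alpha_1d_{n-1}),e_{n-1}\rangle.\end{aligned}$$

By (4.6), there is $\lambda>0$ with $\Lambda\|K\|\lambda/2<m_1/\gamma-L_1/2$ and $\Lambda\|K\|/(2\lambda)<m_2/\mu$. The terms in the second line have total weight $\Lambda$. Bound each of them by $\langle Kd,e\rangle\le\frac{\|K\|}2(\lambda\|d\|^2+\|e\|^2/\lambda)$, and apply Young's inequality in the first line. We obtain

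$$\Phi(z_n)-\Phi(z_{n-1})\le-A_1\|d_n\|^2+B_1\|d_{n-1}\|^2-A_2\|e_n\|^2+B_2\|e_{n-1}\|^2$$

with $A_i>B_i\ge0$. Take $\delta_i=(A_i+B_i)/2$ and $\rho=\min_i(A_i-B_i)/2$. □

Next we prove a Fejér inequality for an indefinite quadratic form. The telescoping of the inertial terms is familiar from the convex case [2]. Let

$$c_1=\frac{1-\theta_1}{2\gamma(1+\alpha_1)},\qquad c_2=\frac{1-\theta_2}{2\mu(1+\alpha_2)}.$$

**Lemma 4.3.** *Consider a run on $[p,q]$ and a critical point $z^*=(x^*,y^*)$, all bounded by $R$. Suppose that $\epsilon^2:=\sum_{n=p}^q\sigma_n^2\le1$, and put $V(x,y)=c_1\|x-x^*\|^2-c_2\|y-y^*\|^2$. The following hold with $C$ depending only on $R$, $L_1$, $\|K\|$ and the parameters.*

(i) *If $y^*\in\partial h(v_n)$ and $y_n\in\partial h(Kx^*)$ for $p\le n\le q$, then*
$$V(z_q)\le V(z_p)+C\epsilon,\qquad\sum_{n=p+1}^q\big(\Phi(z_n)-\Phi(z^*)\big)\le c_1\|x_p-x^*\|^2+C\epsilon.$$

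(ii) *If $\varphi=0$, $K^*y^*\in\partial g(x_n)$ and $u_n\in\partial g(x^*)$ for $p\le n\le q$, then $V(z_q)\ge V(z_p)-C\epsilon$.*

*Proof.* Put $\xi_n=x_n-x^*$ and $\eta_n=y_n-y^*$. Sums run over $p<n\le q$, $[a]$ means $a_q-a_p$, and $\approx$ means equality up to $C\epsilon$.

If $b_n$ is one of $\xi_n,\eta_n,K\xi_n,K^*\eta_n$, then replacing $d_{n-1}$ by $d_n$ in $\sum\langle d_{n-1},b_n\rangle$ changes the sum by at most $C\epsilon$. The same holds for $e_n$. Hence (4.1) gives

$$\tfrac1\gamma\sum\langle d_n-\theta_1d_{n-1},\xi_n\rangle\approx c_1[\|\xi\|^2],\qquad\tfrac1\mu\sum\langle e_n-\theta_2e_{n-1},\eta_n\rangle\approx c_2[\|\eta\|^2].\tag{4.7}$$

For $I_1=\sum\langle Kd_n,\eta_n\rangle$ and $I_2=\sum\langle e_n,K\xi_n\rangle$ it also gives

$$(1+\alpha_1)I_1+(1+\alpha_2)I_2\approx[\langle\eta,K\xi\rangle].\tag{4.8}$$

Let $X_n=\langle u_n-K^*y^*,\xi_n\rangle$ and $Y_n=\langle v_n-Kx^*,\eta_n\rangle\ge0$. By (4.2), (4.3) and (4.7),

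$$\sum X_n\approx\sum\langle\eta_n,K\xi_n\rangle-I_2-c_1[\|\xi\|^2],\qquad\sum Y_n\approx\sum\langle\eta_n,K\xi_n\rangle+\alpha_1I_1-c_2[\|\eta\|^2].\tag{4.9}$$

(i) Put $\nu_n=v_n-Kx^*=K\xi_n+O(\sigma_n)$. The hypothesis and monotonicity give $\langle\nu_n,\eta_m\rangle\le0$ for all $n,m\in[p,q]$. In particular $Y_n=0$, and

$$0\le\langle\nu_n,\eta_n-\eta_{n-1}\rangle\le\langle\nu_n-\nu_{n-1},\eta_n-\eta_{n-1}\rangle\le C(\sigma_n^2+\sigma_{n-1}^2).$$

Thus $I_2\approx0$. Also $\langle\eta_n,K\xi_n\rangle=O(\sigma_n)$, so (4.8) yields $I_1\approx0$. Therefore $[V]\approx\sum Y_n-\sum X_n$.

By (4.4), $X_n\ge D_n-\frac{L_1}2\|d_n\|^2$, where $D_n=f(x_n)-f(x^*)-\langle K^*y^*,\xi_n\rangle\ge0$. This proves the first inequality. Since $y_n,y^*\in\partial h(Kx^*)$, we have $\Phi(z_n)-\Phi(z^*)=D_n-\langle\eta_n,K\xi_n\rangle$. The second inequality follows from the first relation in (4.9).

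(ii) Repeat the argument with $\nu_n=u_n-K^*y^*=K^*\eta_n+O(\sigma_n)$, paired with $\xi_m$. It gives $X_n=0$, then $I_1\approx0$, then $I_2\approx0$. Hence $[V]\approx\sum Y_n\ge0$. □

### 4.2 Convergence analysis for locally polyhedral $h$

**Theorem 4.4.** *Let $h$ be locally polyhedral, let (4.6) hold, and let $\{z_n\}$ be a bounded sequence generated by DiPGA. Then $z_n$ converges to a critical point $z^*$, and*

$$\Phi(z_n)-\Phi(z^*)=o(1/n),\qquad\min_{1\le k\le n}\operatorname{dist}(0,\partial\Phi(z_k))=o(1/n).$$

*Proof.* Since $\Phi$ is bounded below on bounded sets, Lemma 4.2 gives $\sum\sigma_n^2<\infty$. By (4.5), every cluster point is critical. Lemma 2.2 gives finitely many rectangles $R_j$ covering the graph of $\partial h$ over a ball that contains all $v_n$ and $Kx_n$. For $z=(x,y)$ put $J(z)=\{j:(Kx,y)\in R_j\}$.

Choose a cluster point $z^\circ$ for which $J(z^\circ)$ has the fewest elements, and suppose that $z_n\not\to z^\circ$. Take $r>0$ so small that $\limsup\|z_n-z^\circ\|>r$ and that, for $\|z-z^\circ\|\le2r$, the point $(Kx,y)$ stays at a positive distance from each $R_j$ with $j\notin J(z^\circ)$.

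Choose $p_k\to\infty$ with $z_{p_k}\to z^\circ$, and let $q_k$ be the first later index with $\|z_{q_k}-z^\circ\|\ge r$. Along a subsequence, $z_{q_k}\to z'$ with $\|z'-z^\circ\|=r$. Then $J(z')\subseteq J(z^\circ)$, and minimality forces equality.

We claim that the mixed point $z^*=(x^\circ,y')$ is critical. The pair $(Kx^\circ,y')$ lies in every $R_j$ with $j\in J(z^\circ)$, so $y'\in\partial h(Kx^\circ)$. By (2.1), the two inequalities

$$f(x')\ge f(x^\circ)+\langle y^\circ,K(x'-x^\circ)\rangle,\qquad f(x^\circ)\ge f(x')+\langle y',K(x^\circ-x')\rangle$$

add up to an equality. So the second is an equality, which gives $K^*y'\in\partial f(x^\circ)$.

For large $k$ and $p_k\le n\le q_k$, the pair $(v_n,y_n)$ lies in some $R_j$ with $j\in J(z^\circ)$. Hence Lemma 4.3(i) applies to $z^*$. Letting $k\to\infty$ gives

$$c_1\|x'-x^\circ\|^2\le-c_2\|y^\circ-y'\|^2,$$

which contradicts $z'\ne z^\circ$. Thus the sequence converges.

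Now let $z^*$ denote the limit. Since the rectangles are closed, for all large $n$ the pairs $(v_n,y_n)$ and $(Kx^*,y^*)$ share a rectangle. So Lemma 4.3(i) applies on a tail. The numbers $\mathcal E_n=E_n-\Phi(z^*)$ are nonincreasing, and they are nonnegative by lower semicontinuity. The lemma gives

$$\sum_n\mathcal E_n<\infty.\tag{4.10}$$

Hence $\mathcal E_n=o(1/n)$, and $|\Phi(z_n)-\Phi(z^*)|\le\mathcal E_n+C\sigma_{n+1}^2\le C\mathcal E_n$. Summation by parts gives $\sum n\sigma_n^2<\infty$. Therefore $\min_{n/2\le k\le n}\sigma_k=o(1/n)$, and (4.5) completes the proof. □

The limit need not be a local minimizer. For $g(x)=x^2/2$, $h=|\cdot|$, $K=1$ and $\varphi=0$, DPGA is linear near the saddle point $(0,0)$ and has a stable line there. This point is strictly complementary, so the next theorem applies to it.

For convex gradient and proximal methods, finite length follows from self-contractedness [5, 9]. Here we recover that property only after passing to a sparse subsequence and adding one coordinate.

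**Theorem 4.5.** *If the limit in Theorem 4.4 is strictly complementary, then $\sum_n\|z_{n+1}-z_n\|<\infty$.*

*Proof.* All indices below are large. Since $y^*\in\partial h(v_n)$, we have $\langle v_n-Kx^*,y^*-y\rangle\ge0$ for all $y\in\partial h(Kx^*)$. Equality holds because $y^*$ is in the relative interior. Consequently

$$\langle v_n-v_m,y_n-y_{n-1}\rangle=0,\qquad h^*(y_n)-h^*(y_m)=\langle v_m,y_n-y_m\rangle.$$

Define

$$\tilde x_n=x_n+\frac1{2c_1}\Big(\frac{\beta_1d_n}{\gamma(1+\alpha_1)}+\frac{\alpha_2K^*e_n}{1+\alpha_2}\Big).$$

Then $K^*y_n-u_n=2c_1(\tilde x_n-\tilde x_{n-1})+K^*(y_n-y_{n-1})/(1+\alpha_2)$. By (4.4),

$$\Phi(z_n)-\Phi(z_m)\le\langle u_n-K^*y_n,x_n-x_m\rangle+\langle v_m-Kx_m,y_n-y_m\rangle+\tfrac{L_1}2\|d_n\|^2.$$

Combining these relations with (4.5) gives

$$c_1\big(\|\tilde x_n-\tilde x_m\|^2-\|\tilde x_{n-1}-\tilde x_m\|^2\big)+\mathcal E_n\le\mathcal E_m+C\big(\sigma_n^2+\sigma_m^2+\sigma_m\|y_n-y_m\|\big).\tag{4.11}$$

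Put $a_k=(2^k\mathcal E_{2^k})^{1/2}$. Then $a_{k+1}\le\sqrt2a_k$, and $\sum a_k^2<\infty$ by (4.10). On the block $2^k<n\le2^{k+1}$ we have $\sum\sigma_n^2\le C2^{-k}a_k^2$. So $\sum\sigma_n\le Ca_k$ on the block, and it contains an index $n_k$ with $\sigma_{n_k}\le C2^{-k}a_k$. It suffices to prove $\sum a_k<\infty$.

Let $k<l\le j$ and $M_{kl}=\sum_{i=k+2}^la_i^2$. Sum (4.11) over $n_k<n\le n_l$ with $m=n_j$. The terms $\mathcal E_n$ contribute at least $M_{kl}/2$. The terms $\mathcal E_m$, $\sigma_m^2$ and $\sigma_n^2$ contribute at most $C(a_k^2+a_l^2)$. Since $a_i\le2^{(i-l)/2}a_l$ for $i\ge l$, the last term contributes at most

$$C2^{-j}a_j\sum_{i=k}^j2^{\min\{i,l\}}a_i\le Ca_l^2+Ca_l\sum_{i=k}^{l-1}2^{i-l}a_i\le\tfrac14M_{kl}+C(a_k^2+a_l^2).$$

With $p_k=\sqrt{c_1}\,\tilde x_{n_k}$, we obtain a constant $C_0$ such that

$$\|p_l-p_j\|^2+\tfrac14M_{kl}\le\|p_k-p_j\|^2+C_0(a_k^2+a_l^2).\tag{4.12}$$

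Fix $0<\eta<\min\{1,1/(8C_0)\}$ and a large $k_0$. Let $k_{i+1}$ be the least $l\ge k_i+2$ with $a_l^2\le\eta M_{k_il}$, and put $M_i=M_{k_ik_{i+1}}$. Before this index, $M_{k_il}$ grows at least by the factor $1/(1-\eta)$ at each step. Hence $k_{i+1}$ exists, and

$$\sum_{k_i<l\le k_{i+1}}a_l\le\sqrt2a_{k_i}+C_\eta\sqrt{M_i}.\tag{4.13}$$

Define $P_i=\big(p_{k_i},\sqrt{C_0}\sum_{l<i}a_{k_l}\big)\in\mathbb H\times\mathbb R$. By (4.12),

$$\|P_{i+1}-P_j\|^2+M_i/8\le\|P_i-P_j\|^2\qquad(i<j).$$

Lemma 2.4 and $a_{k_{i+1}}\le\sqrt{\eta M_i}$ now give

$$\sum_{i<N}\sqrt{M_i}\le C_1\Big(1+a_{k_0}+\sqrt\eta\sum_{i<N}\sqrt{M_i}\Big),$$

with $C_1$ independent of $N$ and $\eta$. Choose $\eta$ with $C_1\sqrt\eta\le1/2$. Then $\sum\sqrt{M_i}<\infty$, and (4.13) finishes the proof. □

## 5 Arbitrary Cluster Sets for Every Other $h$

We shall build $g$ as a small perturbation of $h$ on a line, with extra variables attached. The iterates pass through the windows of Lemma 2.6 one after another. They stay in each window long enough for a tiny force to move the extra variables to a prescribed point.

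### 5.1 Some preparations

We first show that inertia cannot carry the iterates across a window. The *flat problem* on a line $L$ has $\mathbb H=\mathbb G$, $K=\mathrm{Id}$, $\varphi=0$ and $g=h+\iota_L$, where $\iota_L$ is the indicator function. For this problem $\Phi\ge0$. We write $x_n=c+t_n\omega$.

**Lemma 5.1.** *Assume (4.6), and let $W$ be a window of length $\ell$. There is $\bar\epsilon>0$ such that every run of the flat problem on $[p,q]$ with $t_p,\dots,t_q\in W$ and $E_{p-1}\le\bar\epsilon$ satisfies $|t_q-t_p|<\ell/2$.*

*Proof.* By Lemma 4.2, $\sum_{n=p}^q\sigma_n^2\le\bar\epsilon/\rho$. In particular $v_n$ and $y_n\in\partial h(v_n)$ are uniformly bounded.

*Type (a).* Suppose that there are runs with $E_{p-1}\to0$ and $|t_q-t_p|\ge\ell/2$. Along a subsequence, their endpoints tend to $(x,y)$ and $(x',y')$, with $x\ne x'$ and $y\in\partial h(x)$. Both $\partial h$ and $\partial g$ are constant along the window. So $z^*=(x',y)$ is critical, and Lemma 4.3(ii) applies. In the limit, $-c_2\|y'-y\|^2\ge c_1\|x-x'\|^2$, a contradiction.

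*Type (b).* Choose $M$ such that the set $A$ of $t\in W$ for which $c+t\omega$ is calm with constant $M$ has outer measure greater than $3\ell/4$. Call $n\in(p,q]$ *good* if the interval between $t_{n-1}$ and $t_n$ meets $A$. If $|t_q-t_p|\ge\ell/2$, the good intervals have total length at least $\ell/4$.

For good $n$, both $x_n$ and $v_n$ are within $C\sigma_n\le1$ of such a calm point, provided $\bar\epsilon$ is small. Taking any $y'\in\partial h(x_n)$, we get

$$\Phi(z_n)=h(x_n)-h(v_n)-\langle y_n,x_n-v_n\rangle\le\langle y'-y_n,x_n-v_n\rangle\le C\sigma_n^2.$$

Thus $E_n\le C_2\sigma_n^2$. As in the usual Łojasiewicz argument [1], Lemma 4.2 yields

$$\sqrt{E_{n-1}}-\sqrt{E_n}\ge\big(\sqrt{C_2+\rho}-\sqrt{C_2}\big)\sigma_n.$$

Summing over good $n$ gives $\ell/4\le C\sqrt{\bar\epsilon}$, which is false for small $\bar\epsilon$. □

### 5.2 The construction

**Theorem 5.2.** *Let $h:\mathbb G\to\mathbb R$ be convex and not locally polyhedral. Let $\Gamma\subset\mathbb R^m$ be nonempty, compact and connected, and let $b_n\to0$. Take $\mathbb H=\mathbb G\times\mathbb R^m$, $K(w,s)=\kappa w$ with $\kappa>0$, $\varphi=0$, and any parameters satisfying (4.6) with $L_1=0$.*

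*Then there are a proper lower semicontinuous convex function $g$ with compact domain, a point $w_\infty\in\mathbb G$ and a nonempty open set of starting points from which DiPGA has the following properties:*

(i) *$\{z_n\}$ is bounded and $\Phi(z_n)\to\min\Phi=0$;*

(ii) *the cluster set of $\{x_n\}$ is $\{w_\infty\}\times\Gamma$;*

(iii) *$\Phi(z_n)>b_n$ for infinitely many $n$.*

*Proof.* The substitution $x\mapsto\kappa x$ replaces $\gamma$ by $\gamma\kappa^2$ and $\Gamma$ by $\kappa\Gamma$, and preserves (4.6). So we may assume $\kappa=1$.

**Step 1: the functions.** Take the line and windows from Lemma 2.6. Let $\ell_j$ be the window lengths and $\bar\epsilon_j$ the constants from Lemma 5.1. By Lemma 4.2 and (4.5), we may decrease $\bar\epsilon_j$ so that, whenever $\Phi\ge0$ and $E_N\le\bar\epsilon_j$, all later steps have length at most $\ell_j/8$.

Since $\Gamma$ is compact and connected, there are $\zeta_j\in\Gamma$ with $\|\zeta_{j+1}-\zeta_j\|\to0$ such that every tail is dense in $\Gamma$. Let $S$ be a closed ball containing $\Gamma$, and put $w_j(s)=1+\|s-\zeta_j\|^2$. All our functions have the domain

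$$Q=\{(c+t\omega,s):\tau_\infty\le t\le\tau_1,\ s\in S\},$$

whose points we write as $(t,s)$.

Put $\lambda_j=h_L'(\tau_j)$ and $I=[\lim\lambda_j,\lambda_1]$. The conjugate $h_L^*$ is finite and continuous on $I$. Choose $\lambda_j^-$ and $T_j>\tau_{j+1}$ with

$$h_L^+(T_j)<\lambda_j^-<h_L'(\tau_j').$$

Let $\psi_j$ be continuous and nondecreasing, equal to $0$ up to $\lambda_j^-$ and to $1$ from $h_L'(\tau_j')$ on. For positive numbers $\epsilon_i$ define

$$R_j(\lambda,s)=\sum_{i\le j}\epsilon_i\big((\lambda-\lambda_i)_++\psi_i(\lambda)w_i(s)\big),$$

$$g_j(t,s)=\sum_{i\le j}\epsilon_i(t-\tau_i)_++\max_{\lambda\in I}\big\{\lambda t-h_L^*(\lambda)+R_j(\lambda,s)\big\}.\tag{5.1}$$

These functions are convex and continuous on $Q$. Moreover, $h_L=g_0\le g_1\le\cdots$ and $\|g_j-g_{j-1}\|_\infty\le C\epsilon_j$. In particular, the associated functions $\Phi$ are nonnegative.

Let $D$ bound $(\lambda-\lambda_i)_++w_i(s)$ on $I\times S$ for all $i$, and put $\Delta(t,\lambda)=h_L(t)+h_L^*(\lambda)-\lambda t$. Set $T_0=\tau_1+1$, $\epsilon_0=1$ and $\vartheta_j=\min\{1/j,T_{j-1}-\tau_j\}$. We require

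$$\epsilon_j\le\min\Big\{\frac{\epsilon_{j-1}}2,\frac{\ell_j}8,\frac{\bar\epsilon_{j+1}}2\Big\},\qquad2D\epsilon_j<\Delta(T_j,\lambda_j^-),\qquad h_L^+(\tau_j+\epsilon_j)-\lambda_j<\vartheta_j.\tag{5.2}$$

All three conditions hold for small $\epsilon_j$.

**Step 2: four properties of $g_j$.**

(G1) *If $t\le T_l$, the terms with $i\le l$ can be deleted from (5.1).*

Suppose that a maximizer $\lambda$ exceeds $\lambda_l^-$, and let $i\le l$ be the least index with $\lambda>\lambda_i^-$. The maximum is at least $h_L(t)$, so

$$\Delta(T_i,\lambda_i^-)\le\Delta(t,\lambda)\le R_j(\lambda,s)\le2D\epsilon_i.$$

This contradicts (5.2). Hence those terms, which are nonnegative, vanish at every maximizer.

(G2) *If $t\ge\tau_j'$, then $g_j(t,s)-h_L(t)\ge\epsilon_j\big((t-\tau_j)_++w_j(s)\big)$.*

This follows by taking $\lambda\in\partial h_L(t)$ in (5.1).

(G3) *If $\tau_j'\le t\le\tau_j$, then $g_j(t,s)=\tilde h_j(t)+\epsilon_jw_j(s)$. Here $\tilde h_j<h_L+\epsilon_j\vartheta_j$, and $\tilde h_j=h_L$ on $[\tau_j',\tau_j-\epsilon_j]$.*

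By (G1), only the terms with $i=j$ remain. Put $\tilde h_j(t)=\max_{\lambda\in I}\{\lambda t-h_L^*(\lambda)+\epsilon_j(\lambda-\lambda_j)_+\}$. The maximizers are at least $h_L'(\tau_j')$, where $\psi_j=1$, and this gives the formula. The other assertions follow from (5.2) and

$$h_L(t)\le\tilde h_j(t)\le\max\{h_L(t),\,h_L(t+\epsilon_j)-\epsilon_j\lambda_j\}.$$

(G4) *Every critical point for $g=g_j$ has $t\le\tau_j$.*

Let $t>\tau_j$. The function $R_j(\cdot,s)$ is nondecreasing, and strictly increasing on $[\lambda_j,\infty)\supseteq\partial h_L(t)$. So every maximizer in (5.1) is at least $h_L^+(t)$. By Danskin's formula, the left derivative of $g_j(\cdot,s)$ at $t$ is at least $h_L^+(t)+\epsilon_j$. At a critical point, $\langle y,\omega\rangle$ would be at least this derivative and at most $h_L^+(t)$, which is impossible.

**Step 3: choice of the $\epsilon_j$.** For fixed $n\ge1$, the quantities $z_n$, $\Phi(z_n)$ and $E_n$ depend continuously on $(z_0,g)$, where $g$ ranges over the continuous convex functions on $Q$ with the uniform norm. This follows from the continuity of the proximal map in both arguments and from $h^*(y_n)=\langle v_n,y_n\rangle-h(v_n)$.

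Take $x^\circ=(\tau_1,\zeta_1)$ and $y^\circ\in\partial h(Kx^\circ)$. For $g_0$ this is a fixed point with $\Phi=0$. So there is a closed ball $U$ around it such that, with $N_0=1$, all runs for $g_0$ starting in $U$ satisfy

$$t_{N_0}>\tau_1-\ell_1/8,\qquad E_{N_0}<\bar\epsilon_1.\tag{$A_0$}$$

We construct $\epsilon_j$ and $N_j>N_{j-1}$ such that all runs for $g_j$ starting in $U$ satisfy

$$\begin{gathered}t_{N_j}>\tau_j',\qquad\Phi(z_{N_j})>b_{N_j},\qquad E_{N_j}<\epsilon_j(1+\vartheta_j),\\\|s_n-\zeta_{j-1}\|<r_{j-1}\quad\text{for }N_{j-1}\le n\le N_j,\text{ if }j\ge2.\end{gathered}\tag{$A_j$}$$

Here $r_i^2=4\|\zeta_{i+1}-\zeta_i\|^2+1/i+C_3\sqrt{\epsilon_i}$, with a constant $C_3$ independent of $i$.

Since $U$ is compact, $(A_i)$, once established, persists for all $g$ within some distance $\chi_i>0$ of $g_i$. Choose $\epsilon_j$ to satisfy (5.2) and

$$\|g_j-g_{j-1}\|_\infty\le2^{-j}\min_{i<j}\chi_i.$$

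Then the runs for $g_j$ satisfy $(A_0),\dots,(A_{j-1})$. In particular $t_{N_{j-1}}>\tau_j-\ell_j/8$ and $E_{N_{j-1}}<\bar\epsilon_j$. We verify $(A_j)$ in three parts.

*The run stays above $\tau_j'$.* Otherwise let $q+1>N_{j-1}$ be the first index with $t_{q+1}\le\tau_j'$. Let $p-1\ge N_{j-1}$ be the last earlier index with $t_{p-1}\ge\tau_j-\ell_j/8$. Steps have length at most $\ell_j/8$, so $t_p-t_q\ge5\ell_j/8$, and $t_p,\dots,t_q\in(\tau_j',\tau_j-\epsilon_j)$. By (G3), the $\mathbb G$-components form a run of the flat problem on $[p,q]$. Its energy at $p-1$ is at most $E_{p-1}$, because $g_j\ge h_L$. This contradicts Lemma 5.1.

*The energy falls below $\epsilon_j(1+\vartheta_j)$.* Lemma 4.2 gives $\sigma_n\to0$. So $v_n$ and $y_n\in\partial h(v_n)$ are bounded, and the cluster points are critical. By (G4), they have $\tau_j'\le t\le\tau_j$. By (G3), criticality then forces $s=\zeta_j$. Since

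$$\Phi(z_n)-\big(g_j(x_n)-h_L(t_n)\big)=h(Kx_n)-h(v_n)-\langle y_n,Kx_n-v_n\rangle\to0,$$

(G3) gives $\lim E_n<\epsilon_j(1+\vartheta_j)$. As $E_n$ is monotone in $n$ and continuous in $z_0\in U$, one index $N_j$ serves for all of $U$. Enlarge it so that $b_{N_j}<\epsilon_j$. Then (G2) gives $\Phi(z_{N_j})\ge\epsilon_j>b_{N_j}$.

*The extra variables stay near $\zeta_{j-1}$.* Let $i=j-1\ge1$. From $(A_i)$, (G2) and $g_j\ge g_i$, we get $\|s_{N_i}-\zeta_i\|^2<1/i$ and $t_n<T_{i-1}$ for all $n\ge N_i$. By (G1), only $w_i$ and $w_j$ enter $g_j(t_n,\cdot)$.

If $\|s_n-\zeta_i\|\ge2\|\zeta_j-\zeta_i\|$, both functions are no larger at $\zeta_i$ than at $s_n$. Hence $g_j(t_n,\zeta_i)\le g_j(t_n,s_n)$. The $s$-component of (4.2) then gives

$$\langle d_n^s-\theta_1d_{n-1}^s,\,s_n-\zeta_i\rangle\le0.$$

Sum this inequality from the last index at which $\|s_n-\zeta_i\|^2\le4\|\zeta_j-\zeta_i\|^2+1/i$. The first identity in (4.7) uses only (4.1), so it applies to the $s$-components, and $\sum_{n>N_i}\sigma_n^2\le2\epsilon_i/\rho$. We obtain $\|s_n-\zeta_i\|<r_i$ for all $n\ge N_i$, with $C_3$ depending only on $S$ and the parameters.

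**Step 4: the limit.** The functions $g_j$ increase uniformly to a continuous convex function $g$ on $Q$, with $\|g-g_j\|_\infty\le\chi_j$. So every run for $g$ starting in $U$ satisfies all the conditions $(A_j)$.

Consequently $E_n\to0$, and the run is bounded as before. Since $\Phi\ge0$ is lower semicontinuous, (i) follows. Statement (iii) is part of $(A_j)$.

By (G2), for each $j$ we eventually have $t_n<\tau_j'$, so $t_n\to\tau_\infty$. Finally, $r_j\to0$, and $\|s_n-\zeta_j\|<r_j$ for $N_j\le n\le N_{j+1}$. Hence the cluster set of $\{s_n\}$ is exactly $\Gamma$. This proves (ii) with $w_\infty=c+\tau_\infty\omega$. □

For any given $\alpha_i,\beta_i,\gamma,\mu$, condition (4.6) holds with $L_1=0$ when $\kappa$ is small. For DPGA it holds for every $\kappa$. Combining Theorems 4.4 and 5.2 gives the dichotomy.

**Corollary 5.3.** *For a convex function $h:\mathbb G\to\mathbb R$ the following are equivalent, where $\mathbb H$, $g$, $\varphi$, $K$ and the parameters vary subject to (4.6).*

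(i) *$h$ is locally polyhedral.*

(ii) *Every bounded sequence generated by DiPGA converges.*

(iii) *There is a positive sequence $b_n\to0$ such that every bounded sequence generated by DiPGA satisfies $\Phi(z_n)-\lim_k\Phi(z_k)=O(b_n)$.*

*In this case one may take $b_n=1/n$.*

*Proof.* Theorem 4.4 shows that (i) implies (ii) and (iii). If (i) fails, apply Theorem 5.2 with $\Gamma=[0,1]$ and with $\sqrt{b_n}$ in place of $b_n$. □

## 6 Application to Image Processing

The imaging model in [17] uses the capped-$\ell_1$ penalty, whose subtracted function $h(z)=\alpha^{-1}\sum_j(|z_j|-\alpha)_+$ is polyhedral. Theorem 4.4 therefore covers bounded runs of this model with any convex data term having a Lipschitz gradient, and with any closed convex constraint. No KL property or exponent needs to be checked.

The standard decompositions of the SCAD, MCP and $\ell_1-\ell_2$ penalties have non-polyhedral $h$. By Theorem 5.2, a convergence theorem for these subtracted functions needs an additional assumption on the remaining data. We do not claim that nonconvergence occurs for a discrete gradient $K$ or for a quadratic data term.

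## 7 Conclusions

Under condition (4.6), local polyhedrality of the finite convex function $h$ separates two extreme behaviors of DiPGA. On one side, all bounded runs converge, and their values converge at the rate $o(1/n)$ of convex proximal methods. On the other, suitable data produce arbitrary continua as cluster sets and arbitrarily slow values, from an open set of starting points. We proved finite length only at strictly complementary limits. Whether it holds at every limit when $h$ is locally polyhedral remains open.
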